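\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PN}{\mathsf{PPAD}^{\mathsf{NP}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Nash Equilibria of Quantum Games on Unitary Manifolds: $\PN$-Completeness and an Entanglement Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an Eisert--Wilkens--Lewenstein (EWL) quantum game, each player applies a unitary operator to one part of a shared state.
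Habibi and Maghsudi extended this model to trainable sets of unitaries with classical mixing, and proposed to learn its equilibria by Riemannian optimization.
This paper determines the worst-case complexity of finding these equilibria when the state and the payoff operators are explicit matrices and the local dimensions grow.
For payoffs in $[0,1]$ and an absolute constant $\varepsilon_0>0$, finding an $\varepsilon_0$-Nash equilibrium is complete for $\PN$, the class $\PPAD$ with an $\NP$ oracle.
Hardness holds for two players with a mixed initial state and for three players with a pure one.
With a mixed initial state, even two-player zero-sum games are $\NP$-hard at constant accuracy.
In contrast, the problem is known to lie in $\PPAD$ when the players may apply arbitrary channels.
We then consider two players of equal dimension who share a pure state, at inverse-polynomial accuracy.
Here we prove a trichotomy in the number of distinct Schmidt coefficients, with zero counted.
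The problem is solvable in polynomial time for one coefficient, is $\PPAD$-complete for at most two, and is $\PN$-complete as soon as three are allowed.
\end{abstract}

\section{Introduction}
An equilibrium predicts the behavior of players only if they can find it.
For classical games, the difficulty of this search is well understood.
Computing a Nash equilibrium to inverse-polynomial accuracy is $\PPAD$-complete, already for two players~\cite{Pap,DGP,CDT}.
At constant accuracy, there are equilibria with logarithmically many actions, and they can be found in quasi-polynomial time~\cite{LMM}.

The EWL protocol~\cite{EWL} replaces classical actions by local unitaries on an entangled state.
When all unitaries are allowed, pure equilibria may disappear~\cite{BH}, but mixed equilibria remain~\cite{EW,Gli,FU}.
Landsburg classified them for generic games on two maximally entangled qubits~\cite{Lan}.
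Habibi and Maghsudi~\cite{HM} formulated the Extended EWL (EEWL) model, with any number of players, arbitrary local dimensions, and general states and payoff operators.
Their algorithm USMEA trains a set of unitaries and a mixing distribution for each player.
Its convergence guarantee for the joint dynamics is local, and its experiments show that the equilibria change sharply with the entanglement.
Two questions follow.
Can any efficient method find equilibria in all of these games?
How does the answer depend on the shared state?

The closest earlier result is due to Bostanci and Watrous~\cite{BW}.
They proved $\PPAD$-completeness for quantum games whose strategy sets are described by semidefinite programs.
As they point out, this covers the EWL protocol provided that the players may use channels and not just unitaries.
Mixtures of unitaries behave differently.
Recognizing them is $\NP$-hard~\cite{LW}, and so is approximately maximizing a quadratic form over the unitary group~\cite{BRS}.
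However, hard best responses do not make equilibria hard.
On a maximally entangled state, best responses are $\NP$-hard by~\cite{BRS}, while uniformly random play is always an equilibrium.
The players can escape a hard problem by scrambling their systems, and the referee keeps no system with which to detect this.
A lower bound has to exclude every such equilibrium.

\textbf{Our contributions:}
We answer both questions for explicitly given games of growing dimension.
\begin{itemize}
\item We prove that finding an $\varepsilon_0$-Nash equilibrium of an EEWL game is $\PN$-complete for an absolute constant $\varepsilon_0$. Two players with a mixed state, or three with a pure state, suffice (Theorems~\ref{thm:member} and~\ref{thm:constant}).
\item For two players of equal dimension with a pure state, at inverse-polynomial accuracy, we classify the complexity by the number of distinct Schmidt coefficients (Theorem~\ref{thm:tri}).
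\item We show that Nash and coarse correlated equilibria are $\NP$-hard at constant accuracy even in two-player zero-sum games with a mixed state (Theorem~\ref{thm:zero}). This holds although logarithmically many unitary actions suffice (Proposition~\ref{prop:small}).
\end{itemize}

Several ideas come from earlier work.
The classical part of our reduction is a discrete relative of the path-following constructions in~\cite{HPV,Rub}, and it uses codes and probabilistically checkable proofs in the spirit of Rubinstein~\cite{Rub}.
It also uses Bennett's uncomputation~\cite{Ben} and Krentel's weighting of oracle answers~\cite{Kre}.
It does not need the recent PCP theorem for $\PPAD$~\cite{OAI}.
Linear subspaces of consistent assignments appear in~\cite{BRS}, and quantum expanders were used to test entanglement in~\cite{AHL}.
Identity~\eqref{eq:brockett} is the one behind Brockett's double-bracket flow~\cite{Bro}.

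Section~\ref{sec:not} fixes notation, and Section~\ref{sec:model} defines the search problem.
Section~\ref{sec:alg} gives the upper bound.
Section~\ref{sec:theory} states the lower bounds and the trichotomy, and Section~\ref{sec:concl} concludes.
The Supplementary Material lists the cited tools and contains all proofs.

\section{Notations}
\label{sec:not}
\subsection{Quantum game notations}
Player $i$ holds the space $\C^{d_i}$, with $d_i\ge2$, and $d=\prod_i d_i$.
The unitary group is $\mathcal U(d_i)$.
In a two-player game, the players are $A$ and $B$, and their actions are $U$ and $V$.
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, unless the operator norm is named.
For a pure state $\psi\in\C^{d_A}\otimes\C^{d_B}$ with $d_A=d_B$, let $s(\psi)$ be the number of distinct values among its $d_A$ Schmidt coefficients, zero included.

\subsection{Complexity classes}
An instance of \textsc{End-of-Line} consists of circuits $S$ and $P$ that map bit strings to strings of the same length.
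There is an edge $v\to v'$ when $v\ne v'$, $S(v)=v'$ and $P(v')=v$.
An \emph{end} is a vertex with exactly one incident edge, and a \emph{source} is an end whose edge leaves it.
A solution is an end other than the string $0$, or $0$ itself if it is not a source.

The class $\PPAD$ consists of the search problems that reduce to \textsc{End-of-Line} in polynomial time.
The class $\PN$ is defined in the same way, except that $S$ and $P$ may contain gates that decide SAT.
The reductions themselves are deterministic and use no oracle.
This class contains $\PPAD$ and every total search problem solvable in polynomial time with an $\NP$ oracle.

\section{Model}
\label{sec:model}
\begin{definition}[\cite{HM}]
An EEWL game consists of a density matrix $\rho_0$ on $\bigotimes_{i=1}^N\C^{d_i}$ and Hermitian payoff operators $R_1,\dots,R_N$.
If the players choose $U_i\in\mathcal U(d_i)$, then player $i$ receives
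\begin{equation}
r_i=\Tr\big(R_i\,W\rho_0W^\dagger\big),\qquad W=U_1\otimes\dots\otimes U_N .
\end{equation}
A mixed strategy is a finite list of unitaries with probabilities.
The players randomize independently.
\end{definition}

\textbf{Equilibria:}
A profile of mixed strategies is an $\varepsilon$-Nash equilibrium if no player gains more than $\varepsilon$ by switching to any unitary.
A finitely supported joint distribution of actions is an $\varepsilon$-coarse correlated equilibrium if no player gains more than $\varepsilon$ by switching to a fixed unitary.

\begin{definition}
The input of \textsc{EEWL-Nash} is a game with $0\le R_i\le I$, given by matrices with entries in $\mathbb Q(\mathrm i)$, and an accuracy $\varepsilon$ with $1/\varepsilon$ in unary.
The output is an $\varepsilon$-Nash equilibrium with rational probabilities and unitaries over $\mathbb Q(\mathrm i)$.
\end{definition}

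We do not prescribe the number of actions.
Our lower bounds hold for any number, with decoding time polynomial in the length of the instance and the output.

\begin{remark}
\label{rem:round}
Our constructions use irrational entries and payoff operators outside $[0,I]$.
An affine rescaling restores the range and divides $\varepsilon$ by $O(1+\max_i\|R_i\|_{\rm op})$.
Rounding the state in trace norm and the payoff operators in operator norm by $\varepsilon/20$ then costs at most a factor $2$ in $\varepsilon$.
We leave both steps implicit.
\end{remark}

The next statement is the analogue of~\cite{LMM}.
It shows that large action sets are not the cause of hardness.

\begin{proposition}
\label{prop:small}
Every two-player EEWL game with $0\le R_i\le I$ has an $\varepsilon$-Nash equilibrium in which each player mixes uniformly over $O(\varepsilon^{-2}\log d)$ unitaries.
\end{proposition}

\section{Fixed-Point Algorithm}
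\label{sec:alg}
A mixed strategy enters the payoffs only through a point $X_i$ of
\begin{equation}
\mathcal K_i=\operatorname{conv}\{\operatorname{vec}(U)\operatorname{vec}(U)^\dagger:U\in\mathcal U(d_i)\}.
\end{equation}
The payoffs are multilinear, so $r_i=\langle Q_i(X_{-i}),X_i\rangle$ for explicit Hermitian matrices $Q_i$.
Let $Q=(Q_1,\dots,Q_N)$, and let $\Pi$ be the Euclidean projection onto $\mathcal K=\prod_i\mathcal K_i$.
The fixed points of
\begin{equation}
\label{eq:map}
\mathcal F(X)=\Pi\big(\Pi X+Q(\Pi X)\big)
\end{equation}
are Nash equilibria.
An $\NP$ oracle can evaluate $\Pi$ approximately, and this gives the upper bound.

\begin{theorem}
\label{thm:member}
\textsc{EEWL-Nash} belongs to $\PN$, for any number of players.
\end{theorem}

\section{Theoretical Analysis}
\label{sec:theory}
We first show that this bound is tight, already at constant accuracy.

\begin{theorem}
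\label{thm:constant}
There is an absolute constant $\varepsilon_0>0$ such that \textsc{EEWL-Nash} with $\varepsilon=\varepsilon_0$ is $\PN$-complete.
Hardness holds for two players with a mixed initial state, and for three players with a pure initial state.
\end{theorem}

The proof has two parts.
The first turns \textsc{End-of-Line} with SAT gates into a classical game whose actions are inputs of a circuit.
The second forces unitary players to play that game.
Differences between the eigenvalues of the reduced state pin down twenty basis vectors of each player.
These vectors label the tests of a quantum expander, which pin down a large register of the opponent.
That register then serves as the quantum memory that the referee lacks.

\begin{theorem}
\label{thm:zero}
There is an absolute constant $\varepsilon_1>0$ such that it is $\NP$-hard to approximate within $\varepsilon_1$ the value of a two-player EEWL game with a mixed initial state, $0\le R_A\le I$ and $R_B=I-R_A$.
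\end{theorem}

\begin{corollary}
\label{cor}
Consider the games of Theorem~\ref{thm:zero}.
Unless $\NP\subseteq\mathsf{BQP}$, no classical or quantum polynomial-time algorithm finds an $\varepsilon_1$-Nash or an $\varepsilon_1$-coarse correlated equilibrium in all of them with probability at least $2/3$.
Unless $\NP=\mathsf{coNP}$, neither problem is in $\PPAD$.
\end{corollary}

\begin{remark}
The first statement applies to polynomial-time runs of USMEA with any number of actions, step sizes and temperature schedule.
The second separates unitary players from the channel players of~\cite{BW}, unless $\NP=\mathsf{coNP}$.
\end{remark}

We now turn to the standard EWL setting of two players and a pure state.
Let \textsc{EEWL-Nash}$_s$ be the restriction to $N=2$, $d_A=d_B$ and $\rho_0=\ket\psi\bra\psi$ with $s(\psi)\le s$.
The accuracy is part of the input.

\begin{theorem}[Entanglement trichotomy]
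\label{thm:tri}
The problem \textsc{EEWL-Nash}$_s$ is
\begin{enumerate}
\item solvable in polynomial time if $s=1$;
\item $\PPAD$-complete if $s=2$;
\item $\PN$-complete for every $s\ge3$.
\end{enumerate}
\end{theorem}

\begin{remark}
Maximally entangled states have $s=1$, and product states have $s=2$.
Thus the worst-case complexity is not monotone in the amount of entanglement.
Part 1 is the familiar equilibrium of uniformly random play~\cite{EW,Lan}, and the hardness in part 2 is classical~\cite{CDT}.
The new statements are the upper bound in part 2 and all of part 3.
\end{remark}

The reason for the threshold is geometric.
If one player scrambles each Schmidt eigenspace, the other player's only choice is where to send these eigenspaces.
With two eigenspaces, this is the choice of one projector, which is an eigenvalue problem.
With three, it is the choice of two orthogonal projectors.
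We show that a linear function of such a pair can encode an arbitrary circuit.

\section{Conclusion}
\label{sec:concl}
We determined the complexity of approximate Nash equilibria in explicitly given EEWL games.
The problem is $\PN$-complete at constant accuracy.
For two players with a pure state, at inverse-polynomial accuracy, it changes between one, two and three distinct Schmidt coefficients.
These are worst-case results for growing local dimension, and they do not conflict with the small experiments of~\cite{HM}.
The constants $\varepsilon_0$ and $\varepsilon_1$ are very small, and we did not optimize them.
It remains open whether part 3 of Theorem~\ref{thm:tri} holds at constant accuracy.
Our hard pure states have large Schmidt rank, so states of bounded Schmidt rank are another natural case to study.

\newpage
\onecolumn
\begin{center}\Large\textbf{Supplementary Materials}\end{center}
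\setcounter{section}{0}\renewcommand{\thesection}{S-\Roman{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S-\arabic{lemma}}

\section{Results used from the literature}

\textbf{(T1) Brouwer's theorem~\cite{Pap}.}
Suppose that a deterministic procedure evaluates a polynomially Lipschitz self-map $\mathcal F$ of a cube to any inverse-polynomial accuracy in polynomial time.
Then finding $X$ with $\|\mathcal F(X)-X\|\le\delta$, for inverse-polynomial $\delta$, reduces to an \textsc{End-of-Line} instance in which $0$ is a source.
The circuits of that instance use the procedure only as a subroutine.

\textbf{(T2) Frank--Wolfe~\cite{Jag}.}
The projection of a point onto a compact convex set of diameter $\Delta$ can be computed within $\delta$ by $O(1+\Delta^2/\delta^2)$ linear optimizations over the set, each with additive error $O(\delta^2)$.
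The result is an explicit convex combination of the returned points.

\textbf{(T3) Codes~\cite{For}.}
For fixed $\gamma\in(0,1/2)$, a Reed--Solomon code concatenated with the Hadamard code encodes strings as $\pm1$ vectors of polynomial length.
Distinct codewords have normalized inner product in $[0,\gamma]$.
Encoding, and decoding from a fraction $1/16$ of errors, take polynomial time.

\textbf{(T4) PCPs of proximity~\cite{BGH,Din}.}
For every $\theta>0$ there are constants $q$ and $p>0$ with the following property.
A Boolean circuit can be mapped in polynomial time to a list of constraints, each on $q$ variables among the circuit's inputs and auxiliary variables.
Every accepted input extends to an assignment that satisfies all constraints.
If an assignment violates less than a fraction $p$ of them, then its input part is within relative Hamming distance $\theta$ of an accepted input.

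\textbf{(T5) Quantum expanders~\cite{GE}.}
In every odd dimension there are explicit unitaries $C_1,\dots,C_8$ such that $\|\frac18\sum_jC_jYC_j^\dagger\|\le\frac{5\sqrt2}{8}\|Y\|$ for all traceless $Y$.

\textbf{(T6) Matrix Hoeffding inequality~\cite{Tro}.}
The average of $O(\varepsilon^{-2}\log d)$ independent copies of a random $d\times d$ matrix between $0$ and $I$ is within $\varepsilon$ of its mean in operator norm, with probability at least $0.9$.

\section{Proofs and Additional Results}

\subsection{Upper bounds}

\pf{Proof of Proposition~\ref{prop:small}}
Take an exact equilibrium $(\mu,\nu)$ in probability measures~\cite{Gli}.
Apply (T6) with accuracy $\varepsilon/3$ to $(U\otimes I)^\dagger R_i(U\otimes I)$ with $U\sim\mu$, and to $(I\otimes V)^\dagger R_i(I\otimes V)$ with $V\sim\nu$, for $i=A,B$.
This gives uniform distributions $\hat\mu,\hat\nu$ of the stated size.
Replacing either strategy by its sample changes each payoff by at most $\varepsilon/3$, whatever the opponent does.
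So the payoffs at $(\hat\mu,\hat\nu)$ are at most $2\varepsilon/3$ below the equilibrium payoffs, and deviations earn at most $\varepsilon/3$ above them.
\done

\pf{Proof of Theorem~\ref{thm:member}}
Up to a phase, every unitary is within $\delta$ of a unitary over $\mathbb Q(\mathrm i)$ of length polynomial in $d_i$ and $\log(1/\delta)$.
To see this, choose the phase so that the spectrum is at distance at least $1/d_i$ from $-1$, and round the Hermitian Cayley transform.
Hence binary search and prefix search with SAT queries maximize a linear function over $\mathcal K_i$ within $\delta$, and return a unitary.
By (T2), we can approximate $\Pi X$ by an explicit profile of mixed strategies.

The set $\mathcal K$ lies in the cube of Hermitian tuples with real coordinates in $[-1,1]$.
Each entry of $Q_i$ has at most $d^4$ monomials, of degree less than $N\le\log_2d$ and with coefficients of modulus at most $1$.
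Thus $Q$ is polynomially bounded and Lipschitz on $\mathcal K$, and (T1) applies to~\eqref{eq:map} with SAT gates.

Suppose that $\|\mathcal F(X)-X\|\le\delta$, and put $Y=\Pi X$.
Since $\Pi$ is nonexpansive and fixes $\mathcal F(X)$, we have $\|Y-\mathcal F(X)\|\le\delta$.
For $Z\in\mathcal K$, the projection inequality $\langle Y+Q(Y)-\mathcal F(X),Z-\mathcal F(X)\rangle\le0$ gives
\[
\langle Q(Y),Z-Y\rangle\le\operatorname{poly}(d)\,\delta .
\]
Letting $Z$ differ from $Y$ in one component bounds that player's gain.
For $\delta=\varepsilon/\operatorname{poly}(d)$, the explicit approximation of $Y$ is therefore an $\varepsilon$-Nash equilibrium.

The last step uses the oracle.
To remove it from the reduction, rename each vertex $v\ne0$ as $(v,\text{the profile computed from }v)$, keep the all-zero name for $0$, and isolate all other strings.
\done

\pf{Proof of Theorem~\ref{thm:tri}, parts 1 and 2}
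Suppose that the reduced states are $pP_i+p'(I-P_i)$ for $i=A,B$, with projectors $P_i$ of rank $k$.
These projectors can be approximated in polynomial time.
Say that a player \emph{twirls} if, before its action, it applies independent uniformly random Weyl operators on the ranges of $P_i$ and $I-P_i$, with a random relative sign.
If either player twirls, then the initial state is replaced by
\[
\frac{p}{k}\,P_A\otimes P_B+\frac{p'}{d_A-k}\,(I-P_A)\otimes(I-P_B).
\]
If $s(\psi)=1$, then $k=d_A$ and the second term is absent.
Both players are then indifferent, so twirling is an equilibrium.

If $s(\psi)=2$, then the payoffs in this state are affine in each of $\E\,UP_AU^\dagger$ and $\E\,VP_BV^\dagger$.
Both range over the convex hull of the projectors of rank $k$.
Linear optimization over this set is an eigenvalue problem.
The proof of Theorem~\ref{thm:member} therefore finds an approximate equilibrium of this reduced game in $\PPAD$, without an oracle.
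Let both players twirl before playing it.
A deviating player faces an opponent who twirls, and so gains no more than in the reduced game.
In both cases we finally round the unitaries to $\mathbb Q(\mathrm i)$.

For hardness, take $\psi=\ket{00}$ and diagonal payoff operators.
This is an arbitrary bimatrix game, which is $\PPAD$-hard at inverse-polynomial accuracy~\cite{CDT}.
\done

\subsection{A classical game that follows lines}
Fix an instance of \textsc{End-of-Line} with SAT gates.

\begin{lemma}
\label{lem:few}
One can construct in polynomial time a directed graph $\Gamma$ on bit strings, with in-degrees and out-degrees at most $1$ and a known source $o$, such that:
\begin{enumerate}
\item the neighbors of a vertex can be computed in polynomial time with at most six SAT queries;
\item every component with an edge has more than $100$ vertices;
\item every end other than $o$ yields a solution of the instance in polynomial time, without queries.
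\end{enumerate}
\end{lemma}
\pf{Proof}
Let $\tau(v)$ list the oracle answers in the computation of $S(v)$, $P(S(v))$, $P(v)$ and $S(P(v))$, padded to a fixed length of at least $100$.
The pair $(v,\tau(v))$ determines the neighbors of $v$ without further queries.
A \emph{record} is a pair $(v,a)$ with $a$ a prefix of $\tau(v)$.
It is \emph{complete} if $a=\tau(v)$.
Two queries decide whether a pair is a record.
Run the computation with the answers $a$, and ask whether all formulas answered yes are satisfiable and whether some formula answered no is satisfiable.
One more query extends a record by one bit.

The graph $\Gamma$ has a vertex for each complete record.
Each edge $v\to v'$ becomes a path from $(v,\tau(v))$ to $(v',\tau(v'))$ whose interior vertices are pairs of records $((v,a),(v',a'))$.
First $a'$ grows bit by bit from the empty string while $a=\tau(v)$.
Then $a$ shrinks to the empty string while $a'=\tau(v')$.
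One of the two records is always complete, and it certifies the edge.

Finally, add a path of marked records $(0,a)$ in order of increasing length.
Its first vertex is $o$.
Join its last vertex to $(0,\tau(0))$ if and only if $0$ is a source.
All other strings are isolated.
Four queries check a vertex and two more find its neighbors.
Every end other than $o$ is a record of a solution.
\done

The \emph{window} of a vertex $u$ is the list $(u_{-10},\dots,u_{10})$ of consecutive vertices with $u_0=u$, with blanks where the path has ended.
A \emph{move} is a vertex $v$ with a mode $+$, $-$ or $0$.
Its \emph{target} is the successor of $v$ in mode $+$ and the predecessor in mode $-$.
In mode $0$, or if that neighbor does not exist, the target is $o$.
A clocked algorithm computes the window of the target with a constant number $q_0$ of adaptive queries.

An \emph{action} $z$ consists of a move and $q_0$ candidate assignments.
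Run the algorithm, and answer its $j$th query by $b_j(z)=1$ exactly when the $j$th assignment satisfies it.
Call the output $W(z)=(W_j(z))_{|j|\le10}$.
Put
\[
\kappa(v,z')=100-\sum_{|j|\le10}(100-j^2)\,\mathbf 1[v=W_j(z')].
\]
If $W(z')$ is the true window of $u$, then $\kappa(v,z')=\min\{\operatorname{dist}(u,v),10\}^2$, where distance is undirected.
The \emph{loss} of an action $z$ at $v$ against $z'$ is
\[
\ell(z,z')=-\frac1{100}\sum_j2^{-j}b_j(z)+
\begin{cases}2\kappa(v,z')&\text{in mode }+,\\ \kappa(v,z')+5&\text{in mode }-,\\ 11&\text{in mode }0.\end{cases}
\]
A distribution $\mu$ of actions is \emph{$\delta$-stable} if $\E_{z,z'\sim\mu}\ell(z,z')\le\min_z\E_{z'\sim\mu}\ell(z,z')+\delta$.

\begin{lemma}
\label{lem:window}
There is an absolute $\delta>0$ such that every $\delta$-stable $\mu$ has the following property.
For some end $v^*\ne o$, with probability at least $0.9$ over $z\sim\mu$, the only vertex of $W(z)$ next to a blank is $v^*$.
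\end{lemma}
\pf{Proof}
Call $z$ good if its expected loss exceeds the minimum by less than $2^{-q_0}/100$.
The first wrong answer of any action is a false no, which lowers $\sum_j2^{-j}b_j$ by at least $2^{-q_0}$ relative to the true answers.
So good actions answer correctly and output true windows.
Take $\delta$ so small that the good actions have mass at least $0.99$, and that conditioning on them changes every expected loss by at most $0.01$.

Condition $\mu$ on the good actions.
Let $u$ be the random target, and put $c(v)=\E\min\{\operatorname{dist}(u,v),10\}^2$.
The moves at $v$ have the \emph{costs} $2c(v)$, $c(v)+5$ and $11$.
Every move in the support has cost within $0.04$ of the minimum over all moves.
Let $T$ be the set of vertices that occur in the support with mode $+$ or $-$.
Then
\begin{equation}
\label{eq:near}
c(v)\le6.04\quad\text{and}\quad c(v)\le\min c+0.04\qquad(v\in T).
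\end{equation}
Targets are never isolated, so no vertex of $T$ is isolated.
By Minkowski's inequality, two vertices of $T$ have distance at most $2\sqrt{6.04}<5$.
Number the vertices near $T$ by consecutive integers in the direction of the edges.
Suppose that $T$ contains no end other than $o$.

\emph{Case 1: mode $0$ does not occur.}
All targets lie in $[\min T-1,\max T+1]$.
On this interval, $c(v)=\operatorname{Var}(u)+(v-\E u)^2$.
Comparing with the integer nearest to $\E u$ gives $|v-\E u|<0.6$ for $v\in T$.
So $T$ has diameter at most $1$, and $c(v)\le4$ on $T$.
Mode $-$ then costs at least $1$ more than mode $+$, and does not occur.
Every target has the form $v+1>\E u$, which is impossible.

\emph{Case 2: mode $0$ occurs.}
Then $c\ge5.96$ everywhere.
Mode $+$ costs at least $11.92$, and does not occur.
If $T\subseteq\{o\}$, then $u=o$ and $c(o)=0$, a contradiction.
Otherwise let $v=\max T$, so that $v\ne o$.
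Every target is either $o$ or the predecessor of a vertex of $T$.
Hence each target within distance $10$ of $v$ lies strictly behind $v$.
By~\eqref{eq:near}, these targets have mass at least $0.9$.
It follows that $c(v-1)\le c(v)-0.9$, which contradicts~\eqref{eq:near}.

Thus $T$ contains an end $v^*\ne o$.
By~\eqref{eq:near}, $\operatorname{dist}(u,v^*)\le9$ with conditional probability at least $0.93$.
The window of such a $u$ shows $v^*$ next to a blank.
It contains no second end, because components are long.
\done

\begin{lemma}
\label{lem:cube}
There is an absolute $\delta_0>0$ for which one can construct in polynomial time an oracle-free circuit $z\mapsto(F(z),G(z))\in\{\pm1\}^n\times\{\pm1\}^n$, numbers $\alpha_j,\tau_j\in[-1,1]$, and a polynomial-time decoder with the following property.
Consider the \emph{cube game}, in which $A$ picks $z$, $B$ picks $y\in\{\pm1\}^n$, and
\begin{equation}
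\label{eq:cube}
u_A=\frac1n\sum_j\alpha_jF_j(z)\,y_j,\qquad u_B=\frac1n\sum_j\frac{G_j(z)-\tau_j}{2}\,y_j .
\end{equation}
For every $\delta_0$-Nash equilibrium there is a solution of the instance such that, with probability at least $0.9$ over $z$, the decoder returns this solution on every vector within Hamming distance $\delta_0n$ of $G(z)$.
\end{lemma}
\pf{Proof}
The loss has the form $\ell(z,z')=\sum_{p=1}^Jc_p\mathbf 1[f_p(z)=g_p(z')]$, where $J$ and the $c_p$ are absolute constants.
For a term of $\kappa$, let $g_p=W_j$, and let $f_p$ be $v$ in the relevant mode and a special symbol otherwise.
The other terms are multiples of indicators of a mode or an answer bit, and for them $g_p$ is constant.
Keep the terms with $j=\pm10$, so that the whole window occurs among the $g_p$.

Encode the $f_p$ and $g_p$ by (T3), and concatenate the codewords to obtain $F(z),G(z)\in\{\pm1\}^{n_0}$.
On block $p$, put $\alpha_i=-c_p/c_*$, where $c_*=\max_p|c_p|$.
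Then
\[
M(z,z')=\frac1{n_0}\sum_i\alpha_iF_i(z)G_i(z')
\]
is within $\gamma$ of $-\ell(z,z')/(Jc_*)$.
Repeat each coordinate $K$ times, and give the copy $(i,k)$ the threshold $\tau_k=-1+(2k-1)/K$.
This defines the game, with $n=Kn_0$.

In a $\delta_0$-Nash equilibrium, let $\mu$ be the strategy of $A$, and let $\bar G$ and $\bar y$ be the means of $G(z)$ and $y$.
Put $y^*_{ik}=\operatorname{sign}(\bar G_i-\tau_k)$.
The gain of $B$ from switching to $y^*$ is the average of $\frac12|\bar G_i-\tau_k|\,|y^*_{ik}-\bar y_{ik}|$.
For each $i$, at most one $k$ has $|\bar G_i-\tau_k|<1/K$.
So the average of $|y^*_{ik}-\bar y_{ik}|$ is at most $2K\delta_0+2/K$.
Also, $\frac1K\sum_ky^*_{ik}$ is within $1/K$ of $\bar G_i$.
Therefore
\[
|u_A(z,\bar y)-\E_{z'\sim\mu}M(z,z')|\le2K\delta_0+3/K\qquad\text{for all }z.
\]
Hence $\mu$ is stable with parameter $O(\gamma+1/K+K\delta_0)$.
Choose $\gamma$, $K$ and then $\delta_0$ so that Lemma~\ref{lem:window} applies and $2J\delta_0\le1/16$.
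The decoder takes majorities over the $K$ copies, decodes $W(z)$, and applies Lemma~\ref{lem:few} to the vertex next to a blank.
\done

\subsection{Hardness at constant accuracy}
A \emph{diagonal game} is given by circuits $X,Y$ with outputs in $\{\pm1\}^n$ and weights $\alpha^A,\alpha^B\in[-1,1]^n$.
The players choose inputs $z$ and $z'$, and player $i$ receives $\frac1n\sum_j\alpha^i_jX_j(z)Y_j(z')$.
By repeating outputs, we may assume that $n$ is at least the number of inputs of either circuit.
The cube game, divided by $3$, is diagonal, with $X=(F,G,\mathbf 1)$ and $Y=(y,y,y)$.

\begin{lemma}
\label{lem:sub}
For every $\theta>0$ there is $\kappa>0$ with the following property.
Given $X$ and any multiple $m$ of $n$ above a polynomial bound, one can compute in polynomial time an affine subspace $\mathcal A\subseteq\mathbb R^{2m}$ such that:
\begin{enumerate}
\item for each $z$, the first half of some $\sigma_z\in\mathcal A\cap\{\pm1\}^{2m}$ consists of copies of $X(z)$;
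\item if $\sigma\in\{\pm1\}^{2m}$ and $\operatorname{dist}(\sigma,\mathcal A)^2\le\kappa m$, then for some $z$ the first half of $\sigma$ differs from the copies of $X(z)$ in at most $\theta m$ places.
\end{enumerate}
\end{lemma}
\pf{Proof}
Apply (T4), with distance $\theta/4$, to the circuit that accepts $(x,z)$ when $x=X(z)$.
Write Boolean values as $\pm1$.
Introduce a real variable $\xi_v$ for each Boolean variable $v$, and a real variable $\zeta_{c,a}$ for each constraint $c$ and each $a\in\{\pm1\}^q$.
Impose $\zeta_{c,a}=0$ if $a$ violates $c$, and
\[
\sum_a\zeta_{c,a}=1,\qquad\sum_aa_v\zeta_{c,a}=\xi_v\quad\text{for each variable $v$ of $c$}.
\]
A solution defines a point of $\mathcal A$ as follows.
The first half consists of copies of the $x$-part of $\xi$.
The second half consists of as many copies of $2\zeta-1$ as fit, followed by ones.
Part 1 follows from a satisfying assignment.

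For part 2, take a point of $\mathcal A$ within squared distance $\kappa m$ of $\sigma$.
For all but a fraction $2\cdot8^q\kappa$ of the constraints, some copy has all its $2^q$ coordinates at distance less than $2^{-q}$ from those of $\sigma$.
For such a constraint, the numbers $\zeta_{c,a}$ have total distance less than $1/2$ from numbers in $\{0,1\}$.
Exactly one of them is therefore near $1$.
Its index $a$ satisfies $c$, and $\operatorname{sign}\xi_v=a_v$ for each variable of $c$.
If $2\cdot8^q\kappa<p$, then the $x$-part of $\operatorname{sign}\xi$ is within $\theta n/2$ of some $X(z)$.
Its copies differ from the first half of $\sigma$ in at most $\kappa m$ places.
Take also $\kappa\le\theta/2$.
\done

The next lemma transfers equilibria from a quantum game to a finite game with payoffs $u_i\in[-1,1]$.
Fix $\theta\in(0,1/4]$ and $\lambda\in(0,1]$.
A \emph{simulation} consists of a state, observables with expectations $h_i(U,V)$ and $g_i(U,V)\in[-1,1]$, defects $E_A(U),E_B(V)\ge0$, \emph{honest} unitaries $U_z,V_{z'}$ of defect zero, and a relation ``represents''.
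We require the following, and the same with the players exchanged.
\begin{enumerate}
\item[(a)] $h_A(U,V)\ge E_A(U)-\theta E_B(V)$ and $h_A(U_z,V)\le\theta E_B(V)$.
\item[(b)] $U_z$ represents $z$, and every $U$ with $E_A(U)\le\lambda$ represents some action.
\item[(c)] If $U$ represents $z$ and $V$ represents $z'$, then $|g_A(U,V)-u_A(z,z')|\le\theta$.
\end{enumerate}

\begin{lemma}
\label{lem:transfer}
Given a simulation, put $w=\theta\lambda$.
\begin{enumerate}
\item In every $\theta w$-Nash equilibrium of the payoffs $r_i=-h_i+wg_i$, the actions of defect above $\lambda$ have total probability at most $12\theta$. Replacing these arbitrarily, and the others by actions that they represent, gives a $75\theta$-Nash equilibrium of the finite game.
\item If $u_B=-u_A$, then the value of the zero-sum game $r_A=h_B-h_A+wg_A$ is within $\theta w$ of $w$ times the value of the finite game.
\end{enumerate}
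\end{lemma}
\pf{Proof}
Let $a$ and $b$ be the expected defects at the equilibrium $(\mu,\nu)$.
By (a), the deviation to $U_z$ gives
\begin{equation}
\label{eq:dev}
a+w\big(g_A(U_z,\nu)-g_A(\mu,\nu)\big)\le2\theta b+\theta w .
\end{equation}
So $a\le b/2+3w$.
By symmetry, $a+b\le12w$, and Markov's inequality gives the bound $12\theta$.
By~\eqref{eq:dev}, $g_A(U_z,\nu)-g_A(\mu,\nu)\le25\theta$.
By (b) and (c), each of these two terms is within $\theta+24\theta$ of the corresponding payoff of the finite game.
This proves part 1.

For part 2, (a) gives $r_A(U_z,V)\ge(1-\theta)E_B(V)+wg_A(U_z,V)$.
If $E_B(V)>\lambda$, this is at least $w$.
Otherwise $V$ represents some $z'$, and it is at least $w(u_A(z,z')-\theta)$.
Let $A$ play an optimal mixture of honest actions, and argue symmetrically for $B$.
\done

\begin{lemma}
\label{lem:rigid}
For every $\theta\in(0,1/4]$ there is $\lambda\in(0,1]$ such that every diagonal game, with its payoffs multiplied by $\sqrt2/15$, has a simulation that can be constructed in polynomial time.
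Its observables have operator norm $O(1)$.
From a unitary that represents $z$, one can compute in polynomial time a vector within Hamming distance $O(\theta)n$ of $X(z)$.
\end{lemma}
\pf{Proof}
In this proof, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.
Apply Lemma~\ref{lem:sub} to both circuits with the same $m\ge200$.
Put $D=6m$ and $D'=D+1$.
Each player's space is a direct sum of a \emph{tag} sector $\C^{20}$, a \emph{reference} sector $\C^{2D'}$ and a \emph{work} sector $\C^D$.
Their projectors are $P_t$, $P_r$ and $P_w$.
We describe the construction for $A$. The one for $B$ is symmetric.

\emph{Step 1: Honest actions and defects.}
For $\xi\in\C^{2m}$, put $W_\xi=\diag\big(\mathbf 1,\xi,(\mathbf 1+\mathrm i\xi)/\sqrt2\big)$, with three blocks of length $2m$.
Let $\mathcal L$ be the complex span of $\{W_\xi:\xi\in\mathcal A\}$.
The honest action is $U_z=I\oplus I\oplus W_{\sigma_z}$.
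For any unitary $U$, let $U_r$ and $U_w$ be its compressions to the reference and work sectors.
Let $P_{\mathcal L}$ be the orthogonal projection onto $\mathcal L$, and define
\[
e_0(U)=\sum_{q=1}^{20}(1-|U_{qq}|^2),\qquad e_1(U)=1-\Big|\frac{\Tr U_r}{2D'}\Big|^2,\qquad e_2(U)=1-\frac{\|P_{\mathcal L}U_w\|^2}{D}.
\]
These are nonnegative, and vanish on honest actions.
If $\phi$ is the argument of $\Tr U_r$, then
\begin{equation}
\label{eq:ref}
\|(U-e^{\mathrm i\phi}I)P_r\|^2\le4D'e_1(U),\qquad\|P_rUP_w\|^2\le2D'-\|U_r\|^2\le2D'e_1(U).
\end{equation}

\emph{Step 2: The state.}
Take the unitaries of (T5) on $\C^{D'}$, and put $C_0=I$.
Consider the ten reflections
\[
\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad S_j=\begin{pmatrix}0&C_j^\dagger\\C_j&0\end{pmatrix}\quad(0\le j\le8)
\]
of the reference sector.
Let $\Pi_1,\dots,\Pi_{20}$ be their spectral projectors, each of rank $D'$.
Every operator $M$ on this sector satisfies
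\begin{equation}
\label{eq:gap}
\sum_q\|(P_r-\Pi_q)M\Pi_q\|^2\ge c\,\Big\|M-\frac{\Tr M}{2D'}P_r\Big\|^2 .
\end{equation}
Indeed, the left side is one quarter of the sum of the squared norms of the ten commutators with $M$.
The first commutator bounds the off-diagonal blocks of $M$.
The lower left block of $[M,S_j]$ is $M_{22}C_j-C_jM_{11}$.
These blocks bound $M_{22}-M_{11}$ and all $[M_{11},C_j]$.
By (T5), the latter bound the traceless part of $M_{11}$.

Let $\Phi_{wr}$ be the maximally entangled state between the work sector of $A$ and the first $D$ reference vectors of $B$.
Define $\Phi_{rw}$ and $\Phi_{ww}$ in the same way.
We use the same symbols for the vectors and their projectors.
The initial state is
\[
\rho_0=\frac15\Big[\sum_{q=1}^{20}\frac{q}{210}\Big(\ket q\bra q\otimes\frac{\Pi_q}{D'}+\frac{\Pi_q}{D'}\otimes\ket q\bra q\Big)+\Phi_{wr}+\Phi_{rw}+\Phi_{ww}\Big].
\]
Its reduced states $\rho_A,\rho_B$ are block diagonal.
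They have the eigenvalue $q/1050$ on tag $q$, and operator norm at most $2/(5D)\le1/2100$ on the other sectors.

\emph{Step 3: Testing the tags.}
Let $P_{\ge k}$ project onto the tags $q\ge k$, and put
\[
h_0(U)=\sum_{k=1}^{20}\Tr\big(P_{\ge k}(\rho_A-U\rho_AU^\dagger)\big).
\]
This vanishes on honest actions.
Each $P_{\ge k}$ is a top spectral projector of $\rho_A$ with gap at least $1/2100$.
So the $k$th term is at least $\|(I-P_{\ge k})UP_{\ge k}\|^2/2100$.
By unitarity, the opposite off-diagonal block has the same norm.
Each off-diagonal entry in a tag column lies in one of these blocks.
Hence $h_0(U)\ge c\,e_0(U)$.

\emph{Step 4: Testing the reference sector.}
Let $h_1$ be the expectation of the projector $\sum_q(I-\Pi_q)\otimes\ket q\bra q$.
Keeping only the terms of $\rho_0$ in which $B$ holds a tag gives
\[
h_1\ge\frac1{1050}\sum_q|V_{qq}|^2\,\frac{\|(I-\Pi_q)U\Pi_q\|^2}{D'}\ge\frac1{1050}\Big(\sum_q\frac{\|(I-\Pi_q)U\Pi_q\|^2}{D'}-e_0(V)\Big).
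\]
By~\eqref{eq:gap} and $\sum_q\Pi_q=10P_r$,
\[
\sum_q\|(I-\Pi_q)U\Pi_q\|^2\ge10\big(2D'-\|U_r\|^2\big)+c\Big(\|U_r\|^2-\frac{|\Tr U_r|^2}{2D'}\Big).
\]
Therefore $h_1\ge c\,e_1(U)-Ce_0(V)$.

Now let $U$ be honest.
Obtain $V'$ from $V$ by deleting the off-diagonal entries in the tag rows and columns.
The projector annihilates $(U\otimes V')\rho_0^{1/2}$.
So $h_1\le\|V-V'\|^2\le2e_0(V)$.

\emph{Step 5: Testing the work sector.}
Let $H_2$ be $(I-P_t)\otimes P_r$ minus the projector onto $\{(W\otimes I)\Phi_{wr}:W\in\mathcal L\}$.
This is a projector. Let $h_2$ be its expectation.
We have
\[
\|H_2(U\otimes I)\Phi_{wr}\|^2=e_2(U)-\|P_tUP_w\|^2/D\ge e_2(U)-e_0(U).
\]
By~\eqref{eq:ref}, $(I\otimes V)\Phi_{wr}$ is within squared distance $O(e_1(V))$ of a phase times $\Phi_{wr}$.
Hence $h_2\ge c\,e_2(U)-Ce_0(U)-Ce_1(V)$.

Now let $U$ be honest, and put $V'=e^{\mathrm i\phi}P_r+(I-P_r)V(I-P_r)$, where $\phi$ is the argument of $\Tr V_r$.
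Then $H_2$ annihilates $(U\otimes V')\rho_0^{1/2}$.
Also, $V-V'=(V-e^{\mathrm i\phi}I)P_r+P_rV(I-P_r)$.
By~\eqref{eq:ref} and the bounds on $\rho_B$,
\[
h_2\le\|(V-V')\rho_B^{1/2}\|^2\le C\big(e_0(V)+e_1(V)\big).
\]

\emph{Step 6: Property (a).}
Put $h_A=h_0+th_1+t^2h_2$ and $e=e_0+te_1+t^2e_2$, with $0<t<1$.
Steps 3--5 give
\[
h_A(U,V)\ge(c-Ct^2)e(U)-Ct\,e(V),\qquad h_A(U_z,V)\le2Ct\,e(V).
\]
So (a) holds with $E_A=(c/2)e$, once $t$ is small in terms of $\theta$.

\emph{Step 7: Property (b).}
Say that $U$ represents $z$ if there are a sign vector $\sigma$, a diagonal unitary $T$ on the tags, and phases $\phi,\phi'$ such that
\[
\|(U-\tilde U)\rho_A^{1/2}\|\le\theta/8\qquad\text{for }\tilde U=T\oplus e^{\mathrm i\phi}I\oplus e^{\mathrm i\phi'}W_\sigma,
\]
and the first half of $\sigma$ differs from the copies of $X(z)$ in at most $\theta m$ places.

Suppose that $e_0(U),e_1(U),e_2(U)\le\eta$, with $\eta$ small.
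Put $\tilde W=P_{\mathcal L}U_w$.
Then $\|U_w-\tilde W\|^2\le\eta D$.
The diagonal entries of $U_w$ have modulus at most $1$, and their squared moduli sum to at least $(1-\eta)D$.
Hence $\sum_k(1-|\tilde W_{kk}|)^2\le4\eta D$.
The first block of $\tilde W$ is a scalar $\omega$, so $|\omega|=1+O(\sqrt\eta)$.
It follows that $\tilde W=\omega W_\xi$ with $\operatorname{Re}\xi\in\mathcal A$, and that
\[
\sum_k\Big[(|\xi_k|-1)^2+(|\xi_k-\mathrm i|-\sqrt2)^2\Big]=O(\eta m).
\]
The circles $|\zeta|=1$ and $|\zeta-\mathrm i|=\sqrt2$ meet only at $\pm1$, and they meet transversally.
So each summand is at least $c\operatorname{dist}(\xi_k,\{\pm1\})^2$.
Thus $\|\xi-\sigma\|^2=O(\eta m)$ for a sign vector $\sigma$.

This gives $\operatorname{dist}(\sigma,\mathcal A)^2=O(\eta m)$ and $\|(U-e^{\mathrm i\phi'}W_\sigma)P_w\|^2=O(\eta D)$, where $\phi'=\arg\omega$.
Together with~\eqref{eq:ref} and the bound on $e_0$, it gives $\|(U-\tilde U)\rho_A^{1/2}\|^2=O(\eta)$.
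By Lemma~\ref{lem:sub}, $U$ represents some $z$ if $\eta$ is small in terms of $\theta$.
Take $\lambda=ct^2\eta/2$.

\emph{Step 8: Property (c) and decoding.}
In the product of the two work sectors, put
\[
\ket r=(2m)^{-1/2}\sum_{k\le2m}\ket{kk},\qquad\ket{a_i}=m^{-1/2}\sum_{k\le m}\alpha^i_k\ket{2m+k,2m+k},
\]
with the weights repeated periodically.
Let $g_i$ be the expectation of $\ket{a_i}\bra r+\ket r\bra{a_i}$, which has operator norm at most $1$.
Suppose that $\tilde U$ and $\tilde V$ have the sign vectors $\sigma$ and $\sigma'$.
Only $\Phi_{ww}$ contributes, and
\[
g_i(\tilde U,\tilde V)=\frac15\cdot\frac{2}{\sqrt3\sqrt6}\cdot\frac1m\sum_{k\le m}\alpha^i_k\sigma_k\sigma'_k=\frac{\sqrt2}{15}\cdot\frac1m\sum_{k\le m}\alpha^i_k\sigma_k\sigma'_k .
\]
This is within $4\theta\sqrt2/15<\theta/2$ of the scaled payoff of $(z,z')$.
Passing from $(\tilde U,\tilde V)$ to $(U,V)$ changes $g_i$ by at most $2(\theta/8+\theta/8)$.
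This proves (c).

To decode, let $\omega'$ be the mean of the first $2m$ diagonal entries of $U_w$.
It is within $O(\theta)$ of $e^{\mathrm i\phi'}$.
The signs of $\operatorname{Re}(\overline{\omega'}(U_w)_{2m+k,2m+k})$ therefore differ from $\sigma_k$ in $O(\theta)m$ places.
Take majorities over the copies.
\done

\pf{Proof of Theorem~\ref{thm:constant}}
Membership is Theorem~\ref{thm:member}.
For hardness, simulate the cube game by Lemma~\ref{lem:rigid}, with $\theta$ a sufficiently small constant multiple of $\delta_0$.
By Lemma~\ref{lem:transfer}, every $\theta w$-Nash equilibrium rounds to a $\delta_0$-Nash equilibrium of the cube game.
Apply the decoders of Lemmas~\ref{lem:rigid} and~\ref{lem:cube} to each unitary in the list of $A$.
With probability at least $0.9-12\theta>1/2$, they return one and the same solution.
Output the answer of largest total weight.
The numbers $\theta$ and $w$ and the operator norms are bounded by absolute constants, with $\theta w$ fixed and positive.
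So Remark~\ref{rem:round} gives an absolute $\varepsilon_0$.

For a pure state, give a purification of $\rho_0$ to a third player, and let all payoff operators act trivially on it.
The game between the first two players is unchanged.
\done

\pf{Proof of Theorem~\ref{thm:zero} and Corollary~\ref{cor}}
Given a formula, let $X(z)=\mathbf 1$ if $z$ satisfies it and $X(z)=-\mathbf 1$ otherwise.
Let $Y=\mathbf 1$ and $\alpha^A=-\alpha^B=\mathbf 1$.
This diagonal game has value $1$ if the formula is satisfiable and $-1$ otherwise.
Apply Lemma~\ref{lem:rigid} with $\theta=1/100$, and then part 2 of Lemma~\ref{lem:transfer}.
The quantum game has value at least $0.08w$ in the first case and at most $-0.08w$ in the second.
Rescaling and rounding prove the theorem.

In a constant-sum game, the expected payoff at an $\varepsilon$-coarse correlated equilibrium is within $\varepsilon$ of the value.
This includes Nash equilibria.
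So either kind of equilibrium decides SAT.
If finding one were in $\PPAD$, a guessed and verified solution of the \textsc{End-of-Line} instance would certify unsatisfiability.
\done

\subsection{Three Schmidt coefficients}
A \emph{flag} is a pair $(P_1,P_2)$ of mutually orthogonal projectors of rank $k$ on $\C^{4k}$.

\begin{lemma}
\label{lem:flag}
Let a circuit of NAND gates, an integer $k$ at least twice its number of wires, and $\delta\in(0,1/10)$ be given.
In time $\operatorname{poly}(k,1/\delta)$, one can construct a function $\Lambda=\Tr(H_1P_1)+\Tr(H_2P_2)$, with Hermitian $H_1,H_2$ of norm $\operatorname{poly}(k,1/\delta)$, and a rank-one projector $O_v$ for each wire $v$, with the following properties.
Say that a flag \emph{encodes} $z$ if each $\Tr(O_vP_2)$ is within $\delta$ of the value of wire $v$ on input $z$.
\begin{enumerate}
\item $\Lambda\ge0$ on all flags.
\item Every input is encoded by a flag with $\Lambda\le\delta$.
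\item Every flag with $\Lambda\le1/2$ encodes some input.
\end{enumerate}
\end{lemma}
\pf{Proof}
In this proof, $O(\cdot)$ hides factors polynomial in $k$.

\emph{Step 1: A quadratic form on bits.}
A gate $c=\operatorname{NAND}(a,b)$ is correct exactly when $a+b+2c+r=3$ for some bit $r$.
Use $k$ bits for the wires, the slack bits and padding.
Add a complement $\bar x$ of each bit $x$, with the equation $x+\bar x=1$.
For $y\in\{0,1\}^{2k}$, let $q(y)$ be the sum of the squared residuals of all equations.
This is a nonnegative integer.
Its zeros are the correct computations, and each of them has exactly $k$ ones.
All quadratic coefficients of $q$ are nonnegative, so
\[
q(y)=\sum_{i<j}g_{ij}^2\,\mathbf 1[y_i=y_j]+\ell(y)
\]
for a real antisymmetric matrix $g$ and an affine function $\ell$.

\emph{Step 2: A quadratic form on one projector.}
Let $N=\diag(1,\dots,2k)$ and let $\eta>0$ be small.
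For a projector $Q$ of rank $k$ on $\C^{2k}$, put
\[
f(Q)=\frac1{2\eta^2}\big\|[N,Q]-\eta g\big\|^2+\ell(Q_{11},\dots,Q_{2k,2k}).
\]
Suppose that $f(Q)\le1$.
Since $[N,Q]_{ij}=(i-j)Q_{ij}$, the off-diagonal entries of $Q$ are $O(\eta)$.
From $Q^2=Q$ we obtain $Q=\diag(y)+O(\eta)$ for some $y\in\{0,1\}^{2k}$, and also $(y_i+y_j-1)Q_{ij}=O(\eta^2)$ for $i\ne j$.
So $Q_{ij}=O(\eta^2)$ whenever $y_i=y_j$, and
\begin{equation}
\label{eq:f}
f(Q)\ge q(y)-O(\eta).
\end{equation}
Conversely, let $q(y)=0$.
Define a real antisymmetric matrix $K$ by $K_{ij}=g_{ij}/((i-j)(y_j-y_i))$ if $y_i\ne y_j$, and $K_{ij}=0$ otherwise.
Then $Q=e^{\eta K}\diag(y)e^{-\eta K}$ satisfies $[N,Q]_{ij}=\eta g_{ij}\mathbf 1[y_i\ne y_j]+O(\eta^2)$.
Hence $f(Q)=O(\eta)$.

\emph{Step 3: Linearization by a second projector.}
Let $G=I+tN$, with $0<t\le1/(4k)$.
Define isometries $T_1,T_2:\C^{2k}\to\C^{2k}\oplus\C^{2k}$ by
\[
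T_1v=(v,0),\qquad T_2v=\big(Gv/2,\ (I-G^2/4)^{1/2}v\big).
\]
Call a flag \emph{aligned} if $P_1=T_1QT_1^\dagger$ and $P_2=T_2Q'T_2^\dagger$ for projectors $Q,Q'$.
Orthogonality then means $QGQ'=0$.
Equivalently, $I-Q'$ is the projector onto $G\operatorname{ran}Q$.
So each $Q$ determines one aligned flag, and
\[
I-Q'=Q+t(NQ+QN-2QNQ)+O(t^2).
\]
Multiplying by $N$ and taking the trace gives
\begin{equation}
\label{eq:brockett}
\Tr\big(N(I-Q-Q')\big)=t\,\|[N,Q]\|^2+O(t^2).
\end{equation}
The only nonlinear term of $f$ is $\|[N,Q]\|^2/(2\eta^2)$.
Thus there is an affine function $\Lambda'$ of $(P_1,P_2)$ that equals $f(Q)+O(t/\eta^2)$ on aligned flags.
Its coefficients are polynomial in $k$, $1/\eta$ and $1/t$.

\emph{Step 4: Enforcing alignment.}
Put $e=\sum_{i=1}^2\Tr((I-T_iT_i^\dagger)P_i)$.
Every flag is within $O(\sqrt e)$ of an aligned flag.
Indeed, we may assume that $e$ is small.
Round $T_1^\dagger P_1T_1$ and $T_2^\dagger P_2T_2$ to projectors $Q$ and $Q''$ of rank $k$.
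Then $QGQ''=O(\sqrt e)$.
Since $G^{-1}$ is bounded, $(I-Q')Q''=O(\sqrt e)$.
The ranks agree, so $Q''=Q'+O(\sqrt e)$.

Therefore $\Lambda'\ge f(Q)-O(t/\eta^2)-L\sqrt e$, where $L\ge1$ is polynomial in $k$, $1/\eta$ and $1/t$.
Choose $\eta$ and then $t$ so that the errors $O(\eta)$ and $O(t/\eta^2)$ are at most $\delta/8$.
For $L'\ge4L^2/\delta$, put $\Lambda=\Lambda'+L'e+\delta/2$.
Since $L\sqrt e\le L'e/2+\delta/8$, we get
\[
\Lambda\ge f(Q)+L'e/2+\delta/4 .
\]
Part 1 follows from~\eqref{eq:f}.
If $\Lambda\le1/2$, then $q(y)=0$ and $e\le1/L'$.
In that case, $T_2^\dagger P_2T_2=I-\diag(y)+O(\eta+t+L'^{-1/2})$.
Take $O_v=T_2\ket j\bra jT_2^\dagger$, where $j$ is the index of the complement of wire $v$.
A sufficiently large polynomial $L'$ gives part 3.
The projectors at the end of Step 2 give part 2.
Constants are absorbed into $H_1$, because $\Tr P_1=k$.
\done

\pf{Proof of Theorem~\ref{thm:tri}, part 3}
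Membership is Theorem~\ref{thm:member}.
For hardness, we reduce from the cube game~\eqref{eq:cube}.
Apply Lemma~\ref{lem:flag} to its circuit, with $k\ge5n$ a perfect square and with $\delta$ chosen below.
Take combinations $O^A_j,O^B_j$ of the $O_v$ and $I/k$, of operator norm at most $3$.
Choose them so that, on flags that encode $z$, the number $\Tr(O^i_jP_2)$ is within $2\delta$ of the coefficient of $y_j/n$ in $u_i$.
List these $2n$ observables also as $\hat O_1,\dots,\hat O_{2n}$.

\emph{Step 1: The game.}
Both players have dimension $4k$, and
\[
\psi=\beta_1\sum_{l=1}^k\ket{ll}+\beta_2\sum_{l=k+1}^{2k}\ket{ll},\qquad\beta_1=\frac4{5\sqrt k},\quad\beta_2=\frac3{5\sqrt k}.
\]
This state is rational, and $s(\psi)=3$.
Let $U_1,U_2$ and $V_1,V_2$ be the restrictions of $U$ and $V$ to the two blocks.
The action $U$ defines the flag $P_i=U_iU_i^\dagger$.

Fix orthogonal subspaces $\mathcal S$ and $\mathcal T$ of the space of $B$, of dimensions $k$ and $k-n$.
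Choose orthonormal vectors $\ket{t,\pm}$ in $\mathcal T$ for $t\le2n$, and orthonormal vectors $\ket{j,\pm}'$ orthogonal to $\mathcal S\oplus\mathcal T$ for $j\le n$.
Write $\Sigma_t=\ket{t,+}\bra{t,+}-\ket{t,-}\bra{t,-}$, and define $\Sigma'_j$ in the same way from $\ket{j,\pm}'$.
Let $\tilde\Lambda$, $Z$ and $G_i$ be the expectations of
\[
\beta_1^{-2}H_1\otimes P_{\mathcal S}+\beta_2^{-2}H_2\otimes(I-P_{\mathcal S}),\qquad
\beta_2^{-2}\sum_t\hat O_t\otimes\Sigma_t,\qquad
\frac{k}{n\beta_2^2}\sum_jO^i_j\otimes\Sigma'_j .
\]
Let $h(V)\ge0$ be the maximum over unitaries of $\Tr\big((P_{\mathcal S}+P_{\mathcal S\oplus\mathcal T})V\rho_BV^\dagger\big)$, minus its value at $V$.
The payoffs are
\[
r_A=w_1p_A,\quad r_B=-h+w_1p_B,\qquad p_A=-\tilde\Lambda-w_2Z+w_3G_A,\quad p_B=w_2Z+w_3G_B .
\]
Let $C=\operatorname{poly}(k)$ be at least $3k$ and bound $|Z|$ and $|G_i|$.
It does not depend on $\delta$.
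For a small constant $\theta$, put
\[
w_2=\theta/C^2,\qquad w_3=\theta w_2/C^2,\qquad\delta=\theta w_3 .
\]
From now on, $O(\cdot)$ hides absolute constants.

\emph{Step 2: Restricting player $B$.}
Call $V$ \emph{honest} if $\operatorname{ran}V_1=\mathcal S$ and $\operatorname{ran}V_2\supseteq\mathcal T$.
Write $Q_1$ and $Q_{12}$ for the projectors onto $\operatorname{ran}V_1$ and $\operatorname{ran}V_1\oplus\operatorname{ran}V_2$.
Then $V\rho_BV^\dagger=(\beta_1^2-\beta_2^2)Q_1+\beta_2^2Q_{12}$.
An honest $V$ maximizes all four resulting traces in the definition of $h$.
So $h$ vanishes on honest actions, and
\[
h(V)\ge(\beta_1^2-\beta_2^2)\big(k-\Tr P_{\mathcal S}Q_1\big)+\beta_2^2\big(2k-n-\Tr P_{\mathcal S\oplus\mathcal T}Q_{12}\big).
\]
Rotate $\operatorname{ran}V_1$ onto $\mathcal S$, and then rotate inside $\mathcal S^\perp$.
This shows that $V$ is within $\operatorname{poly}(k)\sqrt{h(V)}$ of an honest action.

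In an $\varepsilon$-Nash equilibrium, $\E h\le2w_1+\varepsilon$, since $|p_B|\le1$.
Replace each action of $B$ by a nearest honest action.
We obtain an approximate equilibrium $(\mu,\nu)$ of the payoffs $(p_A,p_B)$, with $B$ restricted to honest actions.
Its error is at most
\[
\varepsilon/w_1+\operatorname{poly}(k,1/\delta)\sqrt{2w_1+\varepsilon}.
\]
Choose $w_1$ and then $\varepsilon$, both inverse-polynomial, so that this is at most $\delta$.
The strategy $\mu$ of $A$ has not changed.

\emph{Step 3: Payoffs against honest actions.}
For honest $V$, we have $\tilde\Lambda=\Lambda(P_1,P_2)$.
For a unit vector $f\perp\mathcal S$, put $x_f=V_2^{\mathsf T}\bar f\in\C^k$.
The expectation of $O\otimes\ket f\bra f$ is $\beta_2^2\bra{x_f}U_2^\dagger OU_2\ket{x_f}$.
The vectors $x_{t,\pm}$ obtained from $\ket{t,\pm}$ are orthonormal, and $B$ can make them any orthonormal system.
With $x'_{j,\pm}$ obtained from $\ket{j,\pm}'$, put
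\[
y_j(V)=\|x'_{j,+}\|^2-\|x'_{j,-}\|^2\in[-1,1].
\]
Every $y\in\{\pm1\}^n$ is attained by an honest action.

Let $M_t=\E_\mu U_2^\dagger\hat O_tU_2$.
Let $\Delta$ be the largest difference between two eigenvalues of the same $M_t$.
Since $\Tr M_t=\E_\mu\Tr(\hat O_tP_2)$,
\begin{equation}
\label{eq:G}
\Big|G_i(\mu,V)-\frac1n\sum_j\E_\mu\Tr(O^i_jP_2)\,y_j(V)\Big|\le2k\Delta .
\end{equation}
Either player can \emph{scramble}, by applying a Haar-random unitary to its second block before its action.
This preserves the flag, honesty and $y$.
It makes $Z=0$, and makes the left side of~\eqref{eq:G} zero.

\emph{Step 4: The equilibrium hides the basis of the second block.}
The scrambling deviation of $A$ gives $w_2Z(\mu,\nu)\le2Cw_3+\delta$.
Player $B$ can take $x_{t,\pm}$ to be extreme eigenvectors of an $M_t$ that attains $\Delta$, and choose the other vectors uniformly at random in their orthogonal complement.
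This deviation has $Z=\Delta$, so $w_2\Delta\le w_2Z(\mu,\nu)+2Cw_3+\delta$.
Together these give $k\Delta=O(\theta)$.

The deviation of $A$ to a flag from part 2 of Lemma~\ref{lem:flag} gives $\E_\mu\Lambda\le2\delta+2C(w_2+w_3)$.
So $\Lambda>1/2$ has probability $O(\theta/C)$.
Replace each $U$ with $\Lambda\le1/2$ by an input that its flag encodes, and replace the others arbitrarily.
Call the result $\tilde\mu$, and put $\bar y=\E_\nu y(V)$.
By~\eqref{eq:G},
\[
G_i(\mu,\nu)=u_i(\tilde\mu,\bar y)+O(\theta).
\]

\emph{Step 5: The cube game is in equilibrium.}
Let $\Delta_A,\Delta_B\ge0$ be the largest gains from deviating at $(\tilde\mu,\bar y)$ in the cube game.
Player $A$ can scramble and encode a best response with $\Lambda\le\delta$.
Player $B$ can scramble and play a best response $y$.
Since $\Lambda\ge0$, these two deviations give
\[
w_3\Delta_A\le-w_2Z(\mu,\nu)+O(\theta w_3),\qquad w_3\Delta_B\le w_2Z(\mu,\nu)+O(\theta w_3).
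\]
Adding them gives $\Delta_A+\Delta_B=O(\theta)$, which is at most $\delta_0$ for small $\theta$.

Finally, round the numbers $\Tr(O_vP_2)$ for each unitary in the list of $A$.
This recovers $G(z)$, except with probability $O(\theta)$.
By Lemma~\ref{lem:cube}, the decoded answer of largest total weight solves the \textsc{End-of-Line} instance.
All operator norms are polynomial, so Remark~\ref{rem:round} keeps the accuracy inverse-polynomial.
Only the payoff operators need rounding, so $s(\psi)=3$ is preserved.
\done

\end{document}
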